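# Barrier Control of Two-Step Nonholonomic Mechanical Systems: Theory and Application to Blind Reorientation of Convex Objects by Rolling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function controllers protect a robotic grasp from slip, joint over-extension and roll-off. Their guarantees typically assume that a safe torque exists at every instant, and they may stop short of the reference. This paper shows that, under a rank condition on the hand, safety can be kept for all time without loss of reach. A single sampled-data controller, using only joint and tactile measurements, approximately reaches every pose to which the fingers could slide through admissible force-closure grasps with a given margin. No contact ever slips or breaks. The rank condition does not involve the object's curvature, and it holds for generic hands with three or four three-joint fingers. The results assume spherical fingertips, a compact class of smooth convex objects, a start from rest, exact measurements, fast enough sampling and sufficient torque. Link collisions are not modeled. As an application, for any such class and any positive friction coefficient, a twelve-joint hand with small enough tips and long enough links turns every object, from a suitable initial grasp, arbitrarily close to every orientation.

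## I. Introduction

A hand that manipulates an object by rolling must keep the contact forces in their friction cones, the joints within their limits, and the contacts on the fingertips. Shaw Cortez, Oetomo, Manzie and Choong [1] enforce these *grasp constraints* with sampled-data control barrier functions. Their setting is *blind*: the hand has joint and tactile sensors but no accurate model of the object.

Two questions remain. First, the guarantee in [1] covers a finite horizon and assumes that the grasp is force-closure and that the set of safe torques never becomes empty. Second, the controller may stop the task. In the experiments of [1], a ball is turned by 0.3 rad, but a command of 0.7 rad stalls as a contact approaches the boundary of its allowed region. It is not known from [1] whether such a reference is really incompatible with the constraints.

Later work reduces sampling margins [2], guarantees feasibility for Euler–Lagrange systems with box constraints [3], and transfers safety from velocity commands to torques [4]. Recent barrier methods for hands achieve model-based rotations beyond a full turn in experiments [5], and preserve force closure under a feasibility assumption [6]. Tactile rolling control along a planned trajectory is developed in [7], which leaves aside the planning of feasible trajectories and large object motions. Learned policies rotate objects by touch [8], without formal guarantees. These works do not characterize what a blind hand can safely reach.

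Large rotations are usually obtained by *finger gaiting*, in which contacts are broken and remade. Hong et al. [9] prove that gaits exist for planar objects, and Han and Trinkle [10] combine gaits with rolling to turn a ball with three hemispherical fingertips. Rolling itself is nonholonomic, and its controllability for a pair of bodies is well understood [11], [12]. It has been used to manipulate unknown objects between plates [13] and to relocate the contacts of a modeled two-fingered hand [14]. For hands with three joints per finger, however, the contacts cannot be steered separately. The six velocities of the object determine all other motion.

The first contribution of this paper concerns uncertain mechanical systems whose missing directions of motion are spanned by first Lie brackets. Under a force-closure condition and uniform bounds, a sampled-data controller keeps a measured barrier function positive for all time (Theorem 2). No gradient condition on the barrier and no feasibility assumption is needed. The controller also approximately reaches every target connected to the start inside the safe set, with a margin (Theorem 3).

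The second contribution is the application to grasping. The unknown curvature of the object factors out of the bracket condition, so the hand can evaluate that condition from its own sensors. Where it holds, blind rolling reaches what sliding reaches (Theorem 4). A generic nine-joint hand can therefore reorient a ball arbitrarily, however narrow its joint ranges and fingertip patches (Theorem 5). Four three-joint fingers, with small hemispherical tips and long links, can do so for every object in a compact class of smooth convex bodies, from a suitable grasp and with any positive friction (Theorem 6).

The construction uses unit-vector sliding-mode control [15] and the classical approximation of bracket directions by small loops [16], [17]. The extremal grasp and the exchange of fingers in Section IV adapt ideas of [9].

### Notation

The index $i$ refers to fingers in Sections III and IV, and the subscript $k$ marks a sample at time $kT$. The standard basis vectors are $e_j$. For a vector field $Z$, the derivative of $\phi$ along $Z$ is $Z\phi$, and the flow is $\exp(sZ)$. Constants $C$ and $O(\cdot)$ terms may depend on the class of plants and on the stated margins and accuracies. They never depend on the individual plant, the disturbance, the sampling period $T$, or the step parameter $\delta$.

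## II. Barrier Functions for Sampled-Data Nonholonomic Systems

### A. System Class and Velocity Tracking

Let $\mathbb G$ be a connected matrix Lie group, with Lie algebra identified with Euclidean $\mathbb R^N$ and with the associated right-invariant metric. The configuration $z$ lies on an unknown submanifold $\mathscr M\subset\mathbb G$, with intrinsic distance $d$. A sensor returns a *reading* $y=y(z)$ in a known submanifold of a Euclidean space. Consider

$$
\dot z=\zeta z,\qquad A(y)\zeta=0,\qquad M(z)\dot\zeta+b(z,\zeta)=Bu-A(y)^Tf+w_e(t). \tag{1}
$$

The disturbance $w_e$ is measurable, with a known bound. The constraint force $f$ must stay in an open convex cone $F(y)$, where $\{(y,f):f\in F(y)\}$ is open. The input $u$ is constant between samples. The controller receives $y_k$ and $\zeta_k$, and the system starts at rest.

The matrices $A(y)$ and $B$ and the cones $F(y)$ are known. So are subspaces $W(y)\supset D(y):=\ker A(y)$ such that $T_z\mathscr M=W(y(z))z$. Both $A$ and $W$ are smooth. With $P_D$ and $P_W$ the orthogonal projections, define

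$$
X_j(z)=\big(P_D(y)e_j\big)z,\qquad Y_c(z)=\big(P_W(y)c\big)z .
$$

The system can move along the $X_j$, but in general not along $Y_c$.

The barrier is a known Lipschitz function $h$ of the reading, with $\{y:h(y)\ge0\}$ compact. It may be the minimum of many constraints. Write $h(z)$ for $h(y(z))$, and let $\mathscr C=\{z\in\mathscr M:h(z)\ge0\}$.

**Assumption 1.** The plant belongs to a class over which the following hold with common, known bounds.

1. $\mathscr C$ is compact and lies in a fixed compact subset of $\mathbb G$. For each $\rho>0$ it can be partitioned into at most $\mathcal N(\rho)$ *cells* of $d$-diameter less than $\rho$.
2. Each point of $\mathscr C$ is the center of a chart of $\mathscr M$ onto the unit ball in which the metric, its inverse, $y$, the $X_j$ and the $Y_c$ with $|c|\le1$ are bounded in $C^2$.
3. $M$ is symmetric positive definite, and $M$, $M^{-1}$ and $b$ are bounded in $C^1$ for $z\in\mathscr C$, $|\zeta|\le2$.

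**Assumption 2.** If $h(y)\ge0$, then $A(y)$ and $[B,\,-A(y)^T]$ are onto, and $Bu^\circ=A(y)^Tf^\circ$ for some $u^\circ$ and some $f^\circ\in F(y)$.

**Assumption 3.** On $\mathscr C$, the fields $X_j$ and $[X_j,X_l]$ span $T_z\mathscr M$. Every unit tangent vector is a combination of them with uniformly bounded coefficients.

By Assumption 1, $h$ changes by at most a constant $L_h>0$ per unit length along paths in $\mathscr C$. Inside $\mathscr C$, the flow $\exp(sY_c)$ with $|c|\le 1$ stretches lengths by at most $e^{C|s|}$.

**Lemma 1.** *Under Assumptions 1 and 2, there are a sampled feedback and a bound $\bar u$ with the following property for all small $T$. Let $\eta(t)\in\mathbb R^N$ be a Lipschitz command with $\eta(0)=0$, $|\eta|\le1$ and $|\dot\eta|\le1$. As long as $z\in\mathscr C$,*

$$
|u|\le\bar u,\qquad f\in F(y),\qquad |\dot\zeta|\le C,\qquad |\zeta-P_D(y)\eta|\le CT .
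$$

*Proof.* Choose bounded matrices $L_u(y),L_f(y)$ with $BL_u-A^TL_f=I$. The kernel of $[B,-A^T]$ varies continuously. By compactness and scaling, there are therefore bounded choices of $u^\circ(y),f^\circ(y)$ and a number $\iota>0$ such that the closed unit ball about $f^\circ(y)$ lies in $F(y')$ whenever $|y'-y|\le\iota$.

Let $\tilde\zeta=\zeta-P_D(y)\eta$. With all coefficients evaluated at $y_k$, set

$$
\tau_k=-\frac{\kappa\,\tilde\zeta_k}{\max\{|\tilde\zeta_k|,T\}},\qquad u_k=L_u\tau_k+k_fu^\circ,\qquad \varphi_k=L_f\tau_k+k_ff^\circ . \tag{2}
$$

Then (1) becomes

$$
M\dot\zeta+b=\tau_k-A^T(f-\varphi_k)+\xi+w_e,\qquad \xi=\big(A(y_k)-A(y)\big)^T\varphi_k .
$$

Work on the maximal interval where $|\tilde\zeta|\le1$, so that $|\zeta|\le2$ and $|y-y_k|\le CT$. The gain $\kappa$ is chosen first and $k_f$ second. Then $T$ is taken so small that $|\xi|\le1$ and $|y-y_k|\le\iota$.

Differentiating $A\zeta=0$ gives

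$$
f-\varphi_k=(AM^{-1}A^T)^{-1}\big(\dot A\zeta+AM^{-1}(\tau_k+\xi+w_e-b)\big).
$$

Hence $|f-k_ff^\circ|$, $|\dot\zeta|$ and $|\dot{\tilde\zeta}|$ are at most $C_1(\kappa+1)$, with $C_1$ independent of both gains. The choice $k_f=C_1(\kappa+1)$ gives $f\in F(y)$, and (2) bounds $u$ independently of $T$.

Let $V=\frac12\tilde\zeta^TM\tilde\zeta$. Since $A\tilde\zeta=0$, one has $\dot V\le\tilde\zeta^T\tau_k+\kappa_0|\tilde\zeta|$, with $\kappa_0$ independent of both gains. Take $\kappa=\kappa_0+1$. From $\tilde\zeta_k^T\tau_k\le-\kappa(|\tilde\zeta_k|-T)$ and $|\tilde\zeta-\tilde\zeta_k|\le CT$, it follows that

$$
\dot V\le-|\tilde\zeta|+CT .
$$

Since $V(0)=0$, this gives $V\le CT^2$. For small $T$, the bound $|\tilde\zeta|=1$ is never reached. ∎

The feedback (2) is used from now on. It remains to choose $\eta$.

### B. Motion in the Constrained Directions

**Lemma 2.** *Let Assumptions 1–3 hold and let $\beta>0$. Let $\delta$ be small and $T\le\delta^{5/2}$. Suppose that $h(z)\ge\beta$ and $\eta=0$ at a sampling instant. For each $|c|\le1$ there is a command computed from the readings, called a* step with velocity $c$, *that lasts at most $C\sqrt\delta$ and ends at a sampling instant with $\eta=0$. During the step the configuration stays within $C\delta$ of $z$. It ends within $C\delta^3$ of $\exp(\delta^2Y_c)(z)$.*

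*Proof.* Let $C_0\ge1$ be at least twice the coefficient bound in Assumption 3. Let $\vartheta$ be the least multiple of $T$ with $\vartheta\ge2\sqrt{C_0\delta}$, and let $\psi(s)=4\min\{s,1-s\}$ on $[0,1]$. For $|\alpha|\le C_0\delta$, the *move* $(j,\alpha)$ is the command

$$
\eta(t_0+t)=\frac{\alpha}{\vartheta}\,\psi\Big(\frac t\vartheta\Big)e_j,\qquad 0\le t\le\vartheta .
$$

It satisfies the bounds of Lemma 1. By that lemma and Gronwall's inequality, it realizes $\exp(\alpha X_j)$ with error $O(T\vartheta)=O(\delta^3)$. A step consists of a bounded number of moves, so it stays within $C\delta$ of $z$, and hence in $\mathscr C$.

First, for each $j$, make the move $(j,\delta)$, record the reading $y^j$, and make the move $(j,-\delta)$. This returns to within $O(\delta^3)$ of $z$, and

$$
\delta^{-1}\big(P_D(y^j)-P_D(y)\big)=X_jP_D+O(\delta).
$$

The velocity of $[X_j,X_l]$ is

$$
(X_jP_D)e_l-(X_lP_D)e_j-[P_De_j,P_De_l],
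$$

where the last bracket is that of the Lie algebra. The readings thus give estimates $\hat\zeta_{jl}$ of these velocities with error $O(\delta)$. Project the estimates onto $W(y)$. For small $\delta$, Assumption 3 provides coefficients bounded by $C_0$ such that

$$
P_Wc=\sum_j\alpha_jP_De_j+\sum_{j<l}\gamma_{jl}\hat\zeta_{jl}.
$$

Next, make the moves $(j,\delta^2\alpha_j)$, followed for each $j<l$ by the loop

$$
(j,\delta),\quad(l,\delta\gamma_{jl}),\quad(j,-\delta),\quad(l,-\delta\gamma_{jl}).
$$

By Taylor's formula in the chart at $z$, each single move contributes $\delta^2\alpha_jX_j(z)+O(\delta^3)$, and each loop contributes $\delta^2\gamma_{jl}[X_j,X_l](z)+O(\delta^3)$. The total is $\delta^2Y_c(z)+O(\delta^3)$. ∎

Consider successive steps with velocities $c_0,c_1,\dots$, which may be chosen adaptively. Let $z_s$ be the configuration after $s$ steps. Define the *ideal points* by $\bar z_0=z_0$ and $\bar z_{s+1}=\exp(\delta^2Y_{c_s})(\bar z_s)$.

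**Theorem 1.** *Let Assumptions 1–3 hold, let $\beta,S>0$, let $\delta$ be small, and let $T\le\delta^{5/2}$. Consider at most $S/\delta^2$ steps, each starting with $\max\{h(z_s),h(\bar z_s)\}\ge\beta$. Then $d(z_s,\bar z_s)\le C_S\delta$ for all $s$, including after the last step.*

*Proof.* Argue by induction on $s$. For small $\delta$, the induction hypothesis places $z_s$, $\bar z_s$ and every nearly shortest path between them in $\{h\ge\beta/2\}$. Lemma 2 and the bound on stretching give

$$
d(z_{s+1},\bar z_{s+1})\le(1+C\delta^2)\,d(z_s,\bar z_s)+C\delta^3 .
$$

Hence $d(z_s,\bar z_s)\le(e^{CS}-1)\delta$. ∎

A *word* of length $L$ is a piecewise constant map $c$ from $[0,L]$ to the unit ball. It is *run* by making $\lfloor L/\delta^2\rfloor$ steps with velocities $c(0),c(\delta^2),\dots$. A sequence of steps is *undone* by repeating it in reverse order with opposite velocities. Undoing retraces the ideal points exactly.

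**Lemma 3.** *Under Assumption 1, for $\beta,L,\varepsilon'>0$ there is a finite set of words of length $L$ with the following property for every plant and all small $\delta$. For each path of length at most $L$ in $\{h\ge\beta\}$, the ideal points of some word, started at the beginning of the path, stay within $\varepsilon'$ of the path and finish within $\varepsilon'$ of its end.*

*Proof.* Parametrize the path on $[0,L]$ with speed at most one. It solves $\dot z=Y_{c(t)}(z)$, where $c$ is its own velocity. Divide $[0,L]$ into intervals of equal length $\ell$. On each interval, replace $c$ by its mean, rounded to a fixed finite $\ell$-net of the unit ball. Only finitely many words arise.

Since $Y_c$ is linear in $c$, the replacement creates an error $O(\ell^2)$ at the end of each interval. These errors accumulate as in Theorem 1, to at most $C_L\ell$ at all times. Fix $\ell$ so that this is less than half of $\min\{\varepsilon',\beta/L_h\}$. Sampling a word at multiples of $\delta^2$ changes it on a set of measure $O(\delta^2)$, which adds an error $O(\delta^2)$. ∎

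### C. Safety for All Time and Completeness

The estimate in Theorem 1 deteriorates with the horizon, and the errors include directions that the input cannot correct directly. A barrier gradient need not supply a correction, since it may vanish or fail to exist. The filter below uses only measured values of $h$.

Fix $\beta>0$ and set

$$
\rho=\frac{\beta}{4L_h},\qquad \chi=\frac{\beta}{4\mathcal N(\rho)} .
$$

Take the words of Lemma 3 for length $\rho$ and accuracy $\chi/(2L_h)$. In a *recovery round*, each word is run, the final value of $h$ is recorded, and the word is undone. The word with the largest recorded value is then run once more.

An arbitrary planner requests one action at a time: either a step, or a *pause* of one sample with $\eta=0$. The proposed filter is:

$$
\text{grant the request if }h\ge2\beta;\quad\text{otherwise perform a recovery round.} \tag{3}
$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\delta$ be small, and let $T\le\delta^{5/2}$. If $h(z(0))\ge2\beta$, then for every plant, disturbance and planner, the control (2), (3) ensures*

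$$
h(z(t))\ge\beta,\qquad f(t)\in F(y(t)),\qquad |u(t)|\le\bar u\qquad\text{for all }t\ge0 .
$$

*Proof.* During a granted action, $h\ge2\beta-C\delta\ge7\beta/4$.

Consider a round starting at $z$ with $h(z)\ge3\beta/2$. Its ideal points lie within $\rho$ of $z$, where $h\ge5\beta/4$. The total length of the words it runs and undoes is bounded independently of $\delta$. Theorem 1, applied from the start of the round, gives $h\ge\beta$ throughout. It also shows that the recorded values and the final value are within $O(\delta)$ of their ideal counterparts. By Lemma 3, for small $\delta$ the round ends at a point $z^+$ with

$$
h(z^+)\ge h(z')-\chi\qquad\text{whenever }d(z,z')<\rho . \tag{4}
$$

Now consider a maximal sequence of consecutive rounds, possibly infinite, with successive endpoints $z^0,z^1,\dots$. It follows a granted action, so $h(z^0)\ge7\beta/4$. Let $n_s$ be the number of cells met by $z^0,\dots,z^{s-1}$. The claim is that

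$$
h(z^s)\ge h(z^0)-\chi n_s . \tag{5}
$$

Since $n_s\le\mathcal N(\rho)$, (5) implies $h(z^s)\ge3\beta/2$.

Inequality (5) holds for $s=0$. Suppose it holds up to $s$, and let $j\le s$ be the first index for which $z^j$ lies in the cell of $z^s$. Then $d(z^s,z^j)<\rho$ and $n_j+1=n_{j+1}\le n_{s+1}$. By (4),

$$
h(z^{s+1})\ge h(z^j)-\chi\ge h(z^0)-\chi(n_j+1)\ge h(z^0)-\chi n_{s+1}.
$$

This proves (5), so $h\ge\beta$ during every round. Each action lasts at least one sample, so all $t\ge0$ are covered. Lemma 1 gives the other two conclusions. ∎

**Remark 1.** A round may lose some margin. The loss cannot accumulate indefinitely, because a return to a visited cell restores, up to $\chi$, the value of the first visit.

Let $\Delta(t)=z(t)z(0)^{-1}$ denote the displacement.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\beta,\varepsilon>0$. There are $T_0,t^*>0$ such that, for each $T\le T_0$ and each target set $\mathscr T\subset\mathbb G$, one planner for the filter (3) has the following property for all plants and disturbances. Suppose that a path in $\{h\ge5\beta\}$ joins $z(0)$ to a point $z^*$ with $z^*z(0)^{-1}\in\mathscr T$. Then $\Delta$ comes within $\varepsilon$ of $\mathscr T$ by time $t^*$, and stays there for a time at least $1/(CT)$. The path need not be known and need not satisfy $A\zeta=0$.*

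*Proof.* Among finite chains of points of $\{h\ge5\beta\}$ from $z(0)$ to $z^*$ with consecutive distances less than $\rho$, take one with the fewest points. It meets each cell at most twice. Hence $z^*$ can be reached by a path of length at most $L=2\rho\,\mathcal N(\rho)$ in $\{h\ge4\beta\}$.

Take the words of Lemma 3 for this $L$ and accuracy $\min\{\varepsilon/4,\beta/(2L_h)\}$. The planner tests them in turn. It runs a word, interrupts it if a step ends with $h<3\beta$, and then undoes the steps it has made.

Apply Theorem 1 inductively to the entire search. Each forward step starts either with ideal point $z(0)$ or with measured value $h\ge3\beta$, and the backward steps retrace earlier ideal points. The hypothesis of that theorem therefore persists, and $h\ge3\beta-C\delta\ge5\beta/2$ throughout. The filter never intervenes, and the search lasts at most $C\delta^{-3/2}$.

The planner also integrates $\dot{\hat\Delta}=\zeta_k\hat\Delta$ from the identity. The curve $\Delta^{-1}\hat\Delta$ has velocity $\Delta^{-1}(\zeta_k-\zeta)\Delta$. This is $O(T)$, because $|\dot\zeta|\le C$ and $\Delta$ stays in a fixed compact set. During the search, $\hat\Delta$ is therefore within $CT\delta^{-3/2}\le C\delta$ of $\Delta$. The planner ends the search as soon as a step finishes with $\hat\Delta$ within $\varepsilon/2$ of $\mathscr T$, or when the words are exhausted. It requests pauses thereafter.

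For small $\delta$, the word approximating the path to $z^*$ is never interrupted, and it ends within $\varepsilon/4+C\delta$ of $z^*$. The search therefore stops no later than the end of that word, with $\Delta$ within $3\varepsilon/4$ of $\mathscr T$. During pauses $|\zeta|\le CT$. Thus both $h\ge2\beta$ and the accuracy $\varepsilon$ persist for a time $1/(CT)$. Finally, fix a sufficiently small $\delta$, and set $T_0=\delta^{5/2}$ and $t^*=C\delta^{-3/2}$. ∎

## III. Grasp Constraint Satisfaction Without Loss of Reach

### A. Hand-Object System

Consider $n\ge3$ fully actuated fingers with revolute joints and joint vector $q\in\mathbb R^m$, limited to a bounded box. The tip of finger $i$ is a ball of radius $r$, with center $p_i(q)$ and angular velocity $\omega_i$. Contact is allowed on an open *patch* of its surface, such as a hemisphere. As in [1], collisions involving the links are not modeled.

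**Assumption 4.** The object is a rigid convex body from a class $\mathscr K$. Each body contains the origin of its own frame in its interior, and the radial functions of the bodies form a compact subset of $C^4(S^2)$. The object inertias lie in a compact set of positive definite matrices. The hand inertia is smooth and positive definite. Gravity and the other disturbances have a known bound.

Flat regions are allowed, so smoothly rounded polyhedra are included.

The configuration $z\in\mathbb G=\mathbb R^m\times SE(3)$ consists of $q$ and the object pose. Its velocity is $\zeta=(\dot q,v,\omega)$, where the object point at $x$ has velocity $v+\omega\times x$. Let $\nu_i$ be the outward normal of the object at contact $i$. The contact point is then $x_i=p_i-r\nu_i$. Joint angles and tactile contact locations determine the reading

$$
y=(q,\nu_1,\dots,\nu_n)\in\mathbb R^m\times(S^2)^n .
$$

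The slip velocity at contact $i$ is

$$
s_i(\zeta)=\dot p_i-r\,\omega_i\times\nu_i-v-\omega\times x_i .
$$

Stacking these gives $s=A(y)\zeta$ with $A=[J_h,\,-G^T]$, where $J_h$ is the hand Jacobian and $G$ is the grasp map. The standard dynamics [1], [18] have the form (1), with $B=[I,\,0]^T$ and with $f$ the contact forces on the object.

The set $F(y)$ is the product of the open friction cones about the $-\nu_i$, for a known lower bound $\mu>0$ on the friction coefficient. As in [1], the contacts are taken to stick while $f\in F(y)$. A grasp is *force-closure* if $G$ is onto and $\ker G$ meets $F(y)$. This is an open condition. It also makes $\zeta$ measurable, since $J_h\dot q=G^T(v,\omega)$ then determines $(v,\omega)$.

### B. Hand-Contact Kinematics

The rolling velocities and the velocities that merely preserve contact are

$$
D(y)=\{\zeta:s_i(\zeta)=0\ \forall i\},\qquad W(y)=\{\zeta:\nu_i\cdot s_i(\zeta)=0\ \forall i\}.
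$$

As in the point-contact constraint $J_h\dot q=G^T(v,\omega)$ of [1], rolling permits spin about the contact normal. Let $\Omega_i=\omega_i-\omega$, and define

$$
\Gamma_i(\zeta,\zeta')=\big(\Omega_i(\zeta)\times\Omega_i(\zeta')\big)\times\nu_i .
$$

**Definition 1.** A reading with $J_h$ onto is *regular* if the vectors $(\Gamma_1,\dots,\Gamma_n)(\zeta,\zeta')$, for $\zeta,\zeta'\in D(y)$, span $\nu_1^\perp\times\dots\times\nu_n^\perp$.

**Lemma 4.** *Let $Z,Z'$ be rolling vector fields with velocities $\zeta,\zeta'$. Then*

$$
s_i([Z,Z'])=Q_i\,\Gamma_i(\zeta,\zeta'), \tag{6}
$$

*where $Q_i$ is symmetric on $\nu_i^\perp$ with eigenvalues $r/(1+r\varkappa)$, and $\varkappa\ge0$ runs over the principal curvatures of the object at $x_i$.*

The calculation is a form of the contact kinematics of [19] and is given in the Appendix. The shape of the object enters (6) only through an invertible factor at each contact.

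For three-joint fingers, regularity can be established without knowing the contact locations either. Let $E_i(q)\subset\mathbb R^6$ be the span of the joint twists of finger $i$. Let $\Lambda_i(q)$ be the space of alternating bilinear forms on $\mathbb R^6$ that vanish whenever one argument lies in $E_i$. Call $q$ *transverse* if every $E_i$ has dimension three and the sum $\Lambda_1+\dots+\Lambda_n$ is direct.

**Lemma 5.** *Suppose that each finger has three joints.*

1. *If $q$ is transverse and $J_h$ is invertible, then the reading is regular.*
2. *For $n=3$, $q$ is transverse if the six joint twists of any two fingers are linearly independent.*
3. *For $n=3$ and $n=4$, transversality holds for an open dense set of placements of the joint axes.*

*Proof.* 1) Identify $D(y)$ with the space $\mathbb R^6$ of object twists. If the object twist lies in $E_i$, finger $i$ moves rigidly with the object, so $\Omega_i=0$. If the object rotates about $x_i$, finger $i$ is at rest, so $\Omega_i=-\omega$. Thus $\Omega_i$ is onto and vanishes on $E_i$.

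If the reading is not regular, there are $\lambda_i\in\nu_i^\perp$, not all zero, with $\sum_i\lambda_i\cdot\Gamma_i=0$. The $i$th term is

$$
(\nu_i\times\lambda_i)\cdot\big(\Omega_i(\zeta)\times\Omega_i(\zeta')\big).
$$

It belongs to $\Lambda_i$ and is nonzero when $\lambda_i\ne0$. This contradicts transversality.

2) Let $\phi_1+\phi_2+\phi_3=0$ with $\phi_i\in\Lambda_i$. Then $\phi_3$ vanishes on $E_1\times E_2$. Both $E_1$ and $E_2$ project onto $\mathbb R^6/E_3$, so $\phi_3=0$. The same argument applies to $\phi_1$ and $\phi_2$.

3) See the Appendix. ∎

Locking joints only shrinks $D(y)$. A reading that is regular with some joints locked is therefore regular for the full hand.

**Remark 2.** Some condition on the hand is needed. Suppose the tips only translate and the object is a ball of radius $r_o$. Rolling gives $\dot\nu_i=\frac{r_o}{r_o+r}\,\omega\times\nu_i$ for every $i$. The angles between the normals are then conserved, although sliding can change them.

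### C. Problem Formulation

Let $\mathscr H$ be the set of regular, force-closure readings for which the joints are strictly within their limits, the contacts lie in their patches, and the fingertips are disjoint. This set is bounded and open. The *margin* $H(y)$ is the distance from $y$ to the complement of $\mathscr H$ in $\mathbb R^m\times(S^2)^n$. It requires no model of the object.

A *sliding path* is a continuous path of configurations along which every fingertip touches the object and $y\in\mathscr H$. No condition is placed on the slip velocities. Every rolling motion that stays in $\mathscr H$ is a sliding path. Sliding paths therefore bound what any controller can achieve within $\mathscr H$, even with a perfect model and continuous measurements.

**Problem 1.** Using only samples of $q$, $\dot q$ and the contact locations, keep $y\in\mathscr H$ and $f\in F(y)$ for all time, and approach any commanded object displacement that a sliding path attains.

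### D. Proposed Grasp Control

**Theorem 4.** *Let Assumption 4 hold and let $\beta>0$. There is a torque bound $\bar u$ such that, for every $\varepsilon>0$, there are $T_0,t^*>0$ with the following property. For each $T\le T_0$ and each set $\mathscr T_o\subset SE(3)$ of object displacements, one sampled-data controller works for all objects in $\mathscr K$, all admissible disturbances, and all initial grasps at rest with $H\ge\beta$, in this sense:*

1. *For all $t\ge0$, one has $H\ge\beta/3$, $|u|\le\bar u$ and $f\in F(y)$. No contact slips, breaks or leaves its patch, no joint reaches a limit, and force closure is preserved.*
2. *If a sliding path from the initial grasp with $H\ge\beta$ produces a displacement in $\mathscr T_o$, then the object displacement comes within $\varepsilon$ of $\mathscr T_o$ by time $t^*$. It stays there for a time at least $1/(CT)$.*

*Proof.* Let $\mathscr M$ consist of the configurations in which every $p_i$ is at distance $r$ from the object and $y\in\mathscr H$. Set $h=H-\beta/6$.

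Consider Assumption 1. By the implicit function theorem, the nearest-point projection onto a body $K\in\mathscr K$ is $C^3$ outside $K$. The distance function is thus $C^4$ there, and locally depends continuously on $K$ in that norm. The derivative of the $i$th distance constraint is $\nu_i\cdot s_i(\zeta)$. These derivatives are independent because $J_h$ is onto, so $\mathscr M$ is a manifold with tangent spaces $W(y)z$. The set of pairs $(K,z)$ with $h\ge0$ is compact. The implicit function theorem with parameter $K$ therefore gives charts of uniform size with uniform bounds, and a finite subcover gives $\mathcal N(\rho)$. The bounds on $M$ and $b$ follow from Assumption 4.

For Assumption 2, $A$ is onto because $J_h$ is onto. The map $(u,f)\mapsto(u-J_h^Tf,\,Gf)$ is onto because $G$ is onto. Take $f^\circ\in\ker G\cap F(y)$ and $u^\circ=J_h^Tf^\circ$.

For Assumption 3, the slip map identifies $W/D$ with $\nu_1^\perp\times\dots\times\nu_n^\perp$. The $X_j$ span the rolling directions. By (6) and regularity, their brackets span this quotient. Compactness makes the coefficient bound uniform.

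Now apply Theorems 2 and 3, with $\beta/6$ in place of $\beta$ and with $\mathscr T=\mathbb R^m\times\mathscr T_o$. ∎

Every sliding path has a positive minimum margin. Theorem 4 therefore covers each of them for some $\beta$, and the reach of blind rolling within $\mathscr H$ becomes a question of connectedness.

## IV. Results

### A. Three Fingers and a Ball

**Theorem 5.** *Let a hand with three three-joint fingers hold a ball $K\in\mathscr K$ at rest, under Assumption 4. Suppose that the grasp is force-closure, $J_h$ is invertible, $q$ is transverse, and the tips are disjoint. Take any open joint ranges and patches containing the initial joint angles and contacts. With sufficient torque and fast enough sampling, the controller of Theorem 4 turns the ball to within $\varepsilon$ of any commanded orientation, and satisfies the grasp constraints for all time.*

*Proof.* By Lemma 5, the initial reading lies in $\mathscr H$. Rotating the ball about its center with the fingers fixed is a sliding path with constant reading. Apply Theorem 4 with $\beta=H(y(0))$, taking for $\mathscr T_o$ the displacements with the commanded rotation part. ∎

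**Example 1.** Let $b_1,b_2,b_3$ be horizontal unit vectors at $120^\circ$, let $e_3$ be vertical, and let $b_i'=e_3\times b_i$. Give finger $i$ a vertical swivel axis through $b_i$. Add two flexion axes parallel to $b_i'$, through $b_i$ and through $(1+\ell_1)b_i+\ell_2e_3$, with $\ell_1\ell_2\ne0$. Then $E_i$ consists of the twists

$$
\omega=\alpha e_3+\alpha'b_i',\qquad v=-\alpha b_i'+\alpha'e_3+\gamma(\ell_1e_3-\ell_2b_i).
$$

For a twist in $E_i\cap E_j$ with $i\ne j$, the angular parts force $\alpha'=0$ and a common $\alpha$. The vertical parts of $v$ force a common $\gamma$. What remains is

$$
\alpha(b_i'-b_j')+\gamma\ell_2(b_i-b_j)=0 .
$$

The two vectors are nonzero and orthogonal, so the twist vanishes. By Lemma 5, this symmetric hand is transverse.

### B. Four Fingers and Arbitrary Convex Objects

For a general object and small friction, force-closure grasps can be scarce. It must be shown that fingers with limited patches can maintain one through every rotation.

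Let $a_1,\dots,a_4$ be the unit vectors to the vertices of a regular tetrahedron, so that

$$
\sum_ia_i=0,\qquad\sum_ia_ia_i^T=\tfrac43I . \tag{7}
$$

For a smooth convex body $K$ with outward normal $\nu$, let $\mathscr G$ be the open set of states $(R,x_1,\dots,x_4)\in SO(3)\times(\partial K)^4$ such that the $x_i$ are distinct, form a force-closure grasp, and satisfy

$$
a_i\cdot R\nu(x_i)>0,\qquad i=1,\dots,4 . \tag{8}
$$

Here the $x_i$ are written in the object frame. Condition (8) describes hemispherical patches facing the directions $-a_i$.

**Lemma 6.** *For every smooth convex body and every $\mu>0$, some connected component of $\mathscr G$ projects onto $SO(3)$.*

*Proof.* *A supporting grasp.* Maximize $\sum_{j=1}^3\bar x_j\cdot g_j$ over points $\bar x_j\in K$ and unit vectors with $g_1+g_2+g_3=0$. At a maximum, $\nu(\bar x_j)=g_j$. Rotating the three vectors together gives $\sum_j\bar x_j\times g_j=0$. The normal forces $-g_j$ are therefore balanced.

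The three points are distinct because their normals are distinct. They are not collinear, since otherwise the supporting plane at the middle point would also support $K$ at the other two. Hence they form a force-closure grasp for every $\mu>0$. Adding any fourth contact preserves force closure, because the first three can balance a small force there.

*Assignments.* Fix $R$, and let $\mathscr A_j=\{i:a_i\cdot Rg_j>0\}$ be the set of fingers that may touch $\bar x_j$. An *assignment* is an injective map $\pi$ with $\pi(j)\in\mathscr A_j$ for $j=1,2,3$. The remaining finger is *free*.

By (7), each $\mathscr A_j$ is nonempty, and for $j\ne l$,

$$
\sum_i(a_i\cdot Rg_j)(a_i\cdot Rg_l)=-\tfrac23 .
$$

If $\mathscr A_j=\mathscr A_l$, every term would be nonnegative. The three sets are thus distinct. Their union omits $i$ only if $a_i$ is orthogonal to all the $Rg_j$, which holds for at most one $i$. By Hall's marriage theorem, an assignment exists for every $R$.

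Call $R$ *exceptional* if the union omits a finger. The exceptional rotations form eight circles in $SO(3)$, so their complement is connected and dense.

*Changing the assignment.* A *handover* replaces $\pi(j)$ by the free finger, provided that this finger lies in $\mathscr A_j$. If $R$ is not exceptional, any assignment $\pi$ can be changed into any other assignment $\pi'$ by handovers.

Indeed, whenever $\pi'(j)$ is free, hand point $j$ to it. This reduces the number of disagreements. When no such handover remains, either $\pi=\pi'$, or they differ by a cycle on two or three points. Such a cycle can be resolved if the free finger may touch one of its points. The free finger takes that point, the released fingers move successively to their destinations, and the last of them takes the point back.

For a cycle on three points, the free finger qualifies because $R$ is not exceptional. For a cycle on two points, say 1 and 2, both $\pi(1)$ and $\pi(2)$ lie in $\mathscr A_1\cap\mathscr A_2$. Since $\mathscr A_1\ne\mathscr A_2$, one of the other two fingers lies in $\mathscr A_1\cup\mathscr A_2$. If the free finger does, it qualifies. Otherwise $\pi(3)$ does, and the free finger lies in $\mathscr A_3$. In that case, hand point 3 to the free finger, resolve the cycle using $\pi(3)$, and hand point 3 back.

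*Realization in $\mathscr G$.* Let $\mathscr F_R\subset\mathscr G$ consist of the states with orientation $R$ in which three fingers occupy the points $\bar x_j$. The region of $\partial K$ allowed to a finger by (8) is a graph over the interior of a planar projection of $K$. It is therefore an open disc, and it remains connected when the points $\bar x_j$ are removed. Thus $\mathscr F_R$ is nonempty, and its states with a given assignment form a connected set.

To realize a handover at $\bar x_j$, choose a small disc $U\subset\partial K$ about $\bar x_j$ that is allowed to both fingers and excludes the other two supporting points. Take $U$ so small that each of its points forms a force-closure grasp with those two. Move the free finger into $U\setminus\{\bar x_j\}$. Within $U$, and keeping the two fingers apart, move the old finger off $\bar x_j$ and the new finger onto it. This path lies in $\mathscr G$.

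For nonexceptional $R$, the set $\mathscr F_R$ therefore lies in a single component of $\mathscr G$. For any $R$, a state of $\mathscr F_R$ stays in $\mathscr G$ when $R$ is changed slightly with the $x_i$ fixed. The component is thus locally constant on the nonexceptional set, and hence constant. By density and the same observation, it contains $\mathscr F_R$ for exceptional $R$ as well. ∎

Call a hand with four three-joint fingers *tetrahedral* if it has a transverse joint vector $q^*$, strictly within the joint limits, at which:

- $p_i=0$ and $\partial p_i/\partial q_i$ is invertible for each $i$;
- patch $i$ is the open hemisphere facing $-a_i$.

The vector $q^*$ is only a reference, and the tips never occupy the origin together. Such hands exist, with arbitrarily narrow joint ranges. By Lemma 5, generic axes are transverse. Invertibility is also generic, since it asks that the linear parts of each finger's three twists be independent.

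**Theorem 6.** *Fix a tetrahedral hand, a class $\mathscr K$ as in Assumption 4, and $\mu>0$. There are $r_0,\lambda_0>0$ with the following property. Enlarge the links by a factor $\lambda\ge\lambda_0$, keep the joint limits, and use tips of radius $r\le r_0$. Then there is $\beta>0$ such that every object in $\mathscr K$, in every initial orientation, has a grasp from which all rotations about the origin are attained by sliding paths with $H\ge\beta$.*

*Consequently, with sufficient torque and fast enough sampling, one blind controller takes each object from rest in that grasp to within $\varepsilon$ of any commanded rotation. All four contacts are kept, and the grasp constraints hold, for all time.*

*Proof.* Fix $K\in\mathscr K$. The component in Lemma 6 is open and path connected, and its projection to $SO(3)$ is an open map. It therefore contains finitely many closed balls whose projections cover $SO(3)$. Joining them by paths gives a compact, path-connected set $\mathscr P_K$ that projects onto $SO(3)$.

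Each state determines a tuple of contact points and normals in the palm frame, now denoted $(x_i,\nu_i)_{i=1}^4$. Force closure, distinctness of the points and $a_i\cdot\nu_i>0$ are open conditions on this tuple. If $K'$ is close to $K$ in $C^1$, radial projection transfers $\mathscr P_K$ to $K'$ and changes all tuples uniformly little. By compactness of $\mathscr K$, the sets $\mathscr P_K$ can therefore be chosen so that all their tuples lie in one compact set $\mathscr Q$ satisfying these conditions.

Choose $r_0$ less than a quarter of the minimum of $|x_i-x_j|$, $i\ne j$, over $\mathscr Q$. The balls of radius $r\le r_0$ centered at $x_i+r\nu_i$ are then disjoint. By convexity, each touches the object only at $x_i$. Using the local inverse of the original kinematics near $q^*$, define

$$
q_i=p_i^{-1}\big((x_i+r\nu_i)/\lambda\big).
$$

This places the tips of the enlarged hand at those centers.

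As $\lambda\to\infty$, $q\to q^*$ uniformly over $\mathscr Q$ and $r\le r_0$. For large $\lambda$, the joints are thus within their limits and the contacts lie in their patches. The $i$th block of $J_h/\lambda$ tends to $\partial p_i/\partial q_i(q^*)$, so $J_h$ is invertible. Transversality is open, and it is preserved by the scaling $(v,\omega)\mapsto(\lambda v,\omega)$. Lemma 5 gives regularity.

Hence $\mathscr Q$ maps continuously into $\mathscr H$. Let $\beta>0$ be the minimum of $H$ on its image. Paths in $\mathscr P_K$ become sliding paths with $H\ge\beta$, and any state of $\mathscr P_K$ serves as the initial grasp. Theorem 4 gives the final claim. ∎

**Remark 3.** These are existence and completeness results. The search in Theorem 3 is exhaustive, the constants come from compactness, and no claim is made that the resulting times or sampling rates are practical. The filter accepts velocity requests, whereas that of [1] accepts nominal torques. Safety holds for all time, but pose accuracy is guaranteed only for the stated dwell time. Theorem 6 does not cover every initial force-closure grasp, and it is left open whether three fingers could replace four.

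## V. Conclusion

A sampled-data barrier controller was constructed for uncertain mechanical systems satisfying a two-step bracket condition and a force-closure condition. It is safe for all time and approximately reaches every target connected to the start with a margin. For spherical fingertips on smooth convex objects, the bracket condition depends only on what the hand measures. Within the regular grasps, forbidding slip therefore does not reduce the set of poses that can be approached. In this model, a suitably proportioned hand with four three-joint fingers can, from a suitable grasp, reorient every object of a compact class by touch alone, with any positive friction and without lifting a finger.

## VI. Appendix

*Proof of Lemma 4.* Drop the finger index and work in the object frame. Let $p$ and $R_f$ be the center and orientation of the tip. Then $\nu=\nabla\operatorname{dist}(p,K)$. Its derivative $S$ is symmetric, with $S\nu=0$ and with eigenvalues $\varkappa/(1+r\varkappa)$ on $\nu^\perp$.

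The relative angular velocity $\Omega$ of a field $Z$ is given by $ZR_f=(\Omega\times)R_f$, and its slip is $s(Z)=Zp-r\,\Omega\times\nu$. For rolling fields, $Zp=r\,\Omega\times\nu$ and $Z'p=r\,\Omega'\times\nu$. Hence

$$
[Z,Z']p=r(Z\Omega'-Z'\Omega)\times\nu+r\,\Omega'\times S\,Zp-r\,\Omega\times S\,Z'p .
$$

The relative angular velocity of $[Z,Z']$ is $Z\Omega'-Z'\Omega-\Omega\times\Omega'$. Therefore

$$
s([Z,Z'])=r(\Omega\times\Omega')\times\nu+r\,\Omega'\times S\,Zp-r\,\Omega\times S\,Z'p .
$$

The bracket preserves contact, so this vector is orthogonal to $\nu$. Only tangential components need be computed.

Write $\Omega=\sigma\nu+\tau$ and $\Omega'=\sigma'\nu+\tau'$ with $\tau,\tau'\perp\nu$. Let $J=\nu\times$ on $\nu^\perp$. Then $Zp=-rJ\tau$, $Z'p=-rJ\tau'$ and $\Gamma=\sigma\tau'-\sigma'\tau$. Cross products of tangential vectors are normal, so

$$
s([Z,Z'])=r(I+rJSJ)\,\Gamma=rJ(I-rS)J^T\,\Gamma .
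$$

The matrix $Q=rJ(I-rS)J^T$ has the stated eigenvalues. ∎

*Proof of Lemma 5, part 3.* It suffices to treat $n=4$. If finger $i$ has independent joint twists $\xi_{i1},\xi_{i2},\xi_{i3}$, then $\Lambda_i$ is three-dimensional and consists of the forms

$$
(\zeta,\zeta')\mapsto\det(\zeta,\zeta',w_i,\xi_{i1},\xi_{i2},\xi_{i3}),\qquad w_i\in\mathbb R^6 .
$$

These forms vanish if the twists are dependent. Transversality is thus equivalent to rank 12 of the linear map sending $(w_1,\dots,w_4)$ to the sum of the four forms. Its matrix is analytic on the connected manifold of placements of the twelve axes. It is enough to find one transverse placement.

Consider first arbitrary subspaces $E_i=\{(v,\Phi_iv)\}$, with $\Phi_i$ a $3\times3$ matrix. For $\Phi=\operatorname{diag}(\phi_1,\phi_2,\phi_3)$, the space $\Lambda$ has the basis

$$
(\omega_j-\phi_jv_j)\wedge(\omega_l-\phi_lv_l),\qquad j<l,
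$$

where $v_j,\omega_j$ denote coordinates of the twist. Different pairs $\{j,l\}$ involve disjoint sets of basic forms. For each pair, the coefficients are $(1,\phi_j,\phi_l,\phi_j\phi_l)$, up to fixed signs.

Take $\Phi_1=0$, $\Phi_2=I$, $\Phi_3=-I$ and $\Phi_4=\operatorname{diag}(2,3,4)$. The first three coefficient vectors span the hyperplane in which the middle two entries agree. The fourth lies outside it. The sum of the $\Lambda_i$ is therefore direct.

Directness is the nonvanishing of some minor that is polynomial in the entries of the $\Phi_i$, so it holds on a dense set. In particular, it holds for some invertible $\Phi_i$ whose symmetric parts are nondegenerate and indefinite. For such a matrix, the cone $\{v:v\cdot\Phi_iv=0\}$ contains a basis of $\mathbb R^3$. The corresponding twists $(v,\Phi_iv)$ have zero pitch and nonzero angular part. After normalization, they are the twists of three revolute joints spanning $E_i$. ∎
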